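# Gradient descent from quadrature nodes in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a polynomial by gradient flow, in squared slack variables, started from the nodes of any positive quadrature formula of degree $r$. The feasible set is compact with linearly independent active constraints, and the measure is doubling, for example the Lebesgue measure. The worst-case error is $\mathcal O(r^{-4})$, against the order $r^{-2}$ of the best node, and this exponent is optimal on boxes of dimension at least two. For a Gaussian random polynomial of fixed degree, all such formulas lead to the exact global minimum, outside an event of probability $\mathcal O(r^{-4+\varepsilon})$. With equality constraints only and degree at least five, this probability is $\mathcal O(r^{-14}\log^2 r)$. The last two exponents are optimal on the square and on spheres, respectively.

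**2020 AMS subject classification:** 65D32, 65K05, 90C23, 90C26.

**Keywords:** polynomial optimization, positive quadrature formulas, multistart gradient descent, random polynomials.

## 1 Introduction

Lasserre [8] approximated the minimum $f_{min}$ of a polynomial $f$ on a compact set $K\subset\mathbb R^n$, the support of a finite measure $\mu$, by the upper bounds

$$f_d^{sos}=\inf\Big\{\int_K f\sigma\,d\mu\;:\;\sigma\text{ a sum of squares},\ \deg\sigma\le 2d,\ \int_K\sigma\,d\mu=1\Big\}.$$

Martinez, Piazzon, Sommariva and Vianello [10] found that sampling at quadrature nodes does at least as well. By a *positive formula of degree $r$* we mean a quadrature formula for $\mu$, with nodes $x_i\in K$ and positive weights, that is exact on the space $\mathbb P_r^n$ of polynomials of degree at most $r$.

**Theorem 1 ([10])** *The nodes of a positive formula of degree $r\ge 2d+\deg f$ satisfy $\min_i f(x_i)\le f_d^{sos}$.*

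The result is stated in [10] for sets with interior, but the second proof given there works for every $K$. The resulting error is $\mathcal O(r^{-2})$ on boxes, balls and spheres; cf. [2, 3, 16] and the survey [9]. On boxes and spheres this order is attained by linear objectives [2, 3].

At the end of [10] the nodes are suggested as starting guesses for other algorithms. We analyze the simplest such method, gradient descent from every node. For one fixed polynomial on a smooth set it is exact for large $r$, because there are finitely many critical values, but the threshold depends on $f$. The questions are then how large the error can be at a given $r$, and how often it is nonzero. We determine the optimal exponents for both.

Descent from many points is a classical heuristic, whose theory mostly concerns a fixed objective and a growing random sample [14]. Universal starting sets are known for Newton's method applied to complex polynomials in one variable [7]. The closest uniform estimate that we know is due to Dym [4], who obtains a third-order branch and bound method from the optimality conditions at a minimizer. Our fourth order comes from the control of third derivatives by second derivatives for nonnegative functions, an idea used by Fefferman and Phong [5]. We combine it with the usual distance argument for weakly quasi-convex functions; cf. [6].

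Throughout the paper,

$$K=\{x\in\mathbb R^n:\ g_j(x)\ge0,\ 1\le j\le m;\ \ q_i(x)=0,\ 1\le i\le m'\}$$

is a nonempty compact set defined by polynomials, and $\nu=n-m'\ge1$. We assume that $K$ is *regular*: at every $x\in K$, the gradients of the $q_i$ and of the vanishing $g_j$ are linearly independent. Boxes, balls, simplices, convex polygons and spheres are regular.

We also assume that $\mu$ is *doubling* for the distance

$$\rho(x,y)=|x-y|+\sum_j\Big|\sqrt{g_j(x)}-\sqrt{g_j(y)}\Big|,$$

that is, doubling the radius of a ball multiplies its measure by a bounded factor. The $\nu$-dimensional volume on $K$ is doubling, since the vanishing $g_j$ are locally part of a coordinate system. So is the Chebyshev measure of a box.

By regularity, the classical squared slack variables give a smooth compact $\nu$-dimensional manifold without boundary,

$$\Sigma=\{(x,z)\in\mathbb R^{n+m}:\ g_j(x)=z_j^2,\ q_i(x)=0\},$$

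which we endow with the induced metric. By *descent* we mean the flow of $-\nabla F$ on $\Sigma$, where $F(x,z)=f(x)$. It commutes with sign changes of the $z_j$, so it projects to $K$. For $K=[-1,1]^n$ we always take $g_j=1-x_j^2$. Then $\Sigma$ is a flat torus, and descent is

$$\dot x_j=-(1-x_j^2)\,\partial_jf(x).\tag{1}$$

Let $f^\infty(x)$ be the limit of $f$ along the trajectory starting at $x$. Given a positive formula of degree $r$, we set

$$f_r^{desc}=\min_i f^\infty(x_i).$$

The letters $c,C$ denote positive constants, which may depend on $K$, its description and $\mu$, and in Section 3 also on the law of $f$.

## 2 Quadrature-based descent

Our first result is that descent doubles the order of convergence.

**Theorem 2** *Let $K$ be regular and $\mu$ doubling. For every positive formula of degree $r\ge1$ and every $f$ of class $C^4$ near $K$,*

$$0\le f_r^{desc}-f_{min}\le C\,r^{-4}\,\|f\|_{C^4(K)}.\tag{2}$$

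*The exponent is optimal on $[-1,1]^n$, $n\ge2$. Namely, take the product Gauss–Legendre or Gauss–Chebyshev formula with an even number $k$ of nodes per axis, so that $r=2k-1$. There is a quartic $f$, with coefficients bounded independently of $k$, such that $f_r^{desc}-f_{min}\ge\frac14(7k)^{-4}$.*

**Remark 1** The minimizers may be degenerate, nonisolated or on the boundary. The trajectories need not converge to any of them.

We need two lemmas. The first is a spacing estimate of a familiar kind (cf. [11] for an interval), which we deduce from Theorem 1.

**Lemma 1** *For large $r$ and every positive formula of degree $r$, each point of $\Sigma$ is within geodesic distance $C/r$ of a point $(x_i,z)\in\Sigma$ lying over a node.*

**Proof.** Let $\mathcal U$ be the list of polynomials $c(x_i+C)$, $1\le i\le n$, and $cg_j$, $1\le j\le m$, where $x_i$ now denotes a coordinate. Choose the constants so that $x_i+C\ge1$ and $0\le u\le1/2$ on $K$ for all $u\in\mathcal U$. Write $u=\sin^2(\theta_u/2)$ with $0\le\theta_u\le\pi/2$. Then $\rho(x,y)$ is comparable to $\sum_u|\theta_u(x)-\theta_u(y)|$.

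Fix $y\in K$ and an integer $k\ge1$. Let $\Phi(t)=\big(\sin(kt/2)/(k\sin(t/2))\big)^2$, and put

$$p(x)=\prod_{u\in\mathcal U}\big[\Phi(\theta_u(x)-\theta_u(y))+\Phi(\theta_u(x)+\theta_u(y))\big],\qquad 
\psi(x)=\sum_{u\in\mathcal U}\frac{(u(x)-u(y))^2}{u(y)+k^{-2}}.$$

Each factor of $p$ is an even trigonometric polynomial in $\theta_u(x)$, hence a polynomial of degree less than $k$ in $u(x)$. With $\rho=\rho(x,y)$, we have on $K$

$$p\ge c\ \text{ if }\rho\le c/k,\qquad 0\le p\le C(1+k\rho)^{-2},\qquad \psi\le Ck^{-2}(1+k\rho)^4.$$

Summing over dyadic shells around $y$ and using the doubling property, we get

$$\int_K\psi\,p^{2L}\,d\mu\le Ck^{-2}\int_Kp^{2L}\,d\mu$$

for a sufficiently large fixed integer $L$.

For $k=\lfloor cr\rfloor$, Theorem 1 gives a node $x$ with $\psi(x)\le Ck^{-2}$. Thus $|u(x)-u(y)|\le Ck^{-1}(\sqrt{u(y)}+k^{-1})$, which implies $|\sqrt{u(x)}-\sqrt{u(y)}|\le C/k$ for every $u$. Lifts of $x$ and $y$ with the same signs are therefore at Euclidean distance at most $C/r$. At small scales this is comparable to the geodesic distance. $\square$

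**Lemma 2** *Let $F\in C^4(\Sigma)$ be nonnegative, with $F(p)=0$. Suppose that its fourth derivative along unit speed geodesics is bounded in modulus by $24B$, $B>0$. Let $h$ be smaller than the injectivity radius, and consider a trajectory starting within distance $h$ of $p$.*

*(i) The limit of $F$ along the trajectory is at most $7Bh^4$.*

*(ii) If the least eigenvalue of the Hessian at $p$ is at least $32Bh^2$, the trajectory converges to $p$.*

**Proof.** Along a unit speed geodesic through $p$, write $F$ as

$$\varphi(t)=at^2+bt^3+R(t),\qquad |R|\le Bt^4,\quad |R'|\le4B|t|^3,\quad |R''|\le12Bt^2.$$

The geodesic is defined for all real $t$, and $\varphi\ge0$. Hence $a+bt+Bt^2\ge0$ for all $t$, that is,

$$b^2\le4aB.\tag{3}$$

For $t\ge0$ it follows that

$$t\varphi'-\varphi=at^2+2bt^3+\int_0^t uR''(u)\,du\ \ge\ \big(\sqrt a\,t-2\sqrt B\,t^2\big)^2-7Bt^4\ \ge\ -7Bt^4.\tag{4}$$

Let $D$ be the distance from $p$ along the trajectory. While $D\le h$, we have

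$$\tfrac12(D^2)^{\textstyle\cdot}=-D\varphi'(D)\le-F+7Bh^4,$$

where $\varphi$ refers to the geodesic joining $p$ to the current point. If the limit of $F$ exceeded $7Bh^4$, the trajectory would remain in the ball and $D^2$ would decrease at a fixed positive rate forever. This proves (i).

In case (ii) we have $a\ge16Bh^2$. By (3), for $0<t\le h$,

$$t\varphi'\ge2at^2-6\sqrt{aB}\,t^3-4Bt^4\ge at^2/4.$$

Hence $D\to0$. $\square$

**Proof of Theorem 2.** Apply Lemma 2(i) to $F-f_{min}$, with $B=C\|f\|_{C^4(K)}$ and with $h=C/r$ from Lemma 1. This gives (2) for large $r$. The remaining values of $r$ are covered by increasing $C$.

For the second statement it suffices to take $n=2$, since $f$ may be independent of the other variables. Put $h=1/(7k)$ and

$$f(x,y)=(x^2-y^2-h^2)^2+\tfrac1{10}\,x^2\big((x-3h)^2+h^2\big).$$

In the variables $u=x/h$, $v=y/h$ we have $f=h^4P$, where

$$P=w^2+\tfrac1{10}g(u),\qquad w=u^2-v^2-1,\qquad g(u)=u^4-6u^3+10u^2,$$

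$$P_u=4uw+\tfrac15u(u-2)(2u-5),\qquad P_v=-4vw.$$

Since $P(1,0)=1/2$, it is enough to show that $P\ge3/4$ on every trajectory starting at a node.

The line $u=0$ is invariant under (1). On $u\le0$ we have $P\ge(1-u^2)_+^2+u^2\ge3/4$. This settles the nodes with $x<0$.

The coordinates of all nodes have modulus at least $1/(2k+1)\ge5h/2$; in the Legendre case this follows from Bruns' inequalities. By symmetry in $v$, we may thus assume that each remaining node lies in

$$Q=\{u\ge5/2,\ v\ge\sqrt{21}/2\}.$$

On the side $u=5/2$ we have $w\le0$, hence $\dot u\ge0$. On the side $v=\sqrt{21}/2$ we have $w\ge0$, hence $\dot v\ge0$. So trajectories cannot leave $Q$, where $P\ge g(5/2)/10=25/32$. $\square$

**Remark 2** On the box the constants are explicit, and finitely many gradient steps suffice. Let $\deg f=d_0$, $\Omega=f_{max}-f_{min}>0$, and $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_n)-f_{min}$. By Bernstein's inequality we can take $B=d_0^4\Omega/48$, and the Hessian of $F$ has norm at most $L=d_0^2\Omega/2$. The Gauss–Chebyshev grid gives $h=\pi\sqrt n/(2k)$.

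The iteration $\theta\mapsto\theta-\tau\nabla F(\theta)$, $\tau=1/(4L)$, does not increase $F$. By (4) and $|\nabla F|^2\le2LF$, one step changes $D^2$ by at most

$$-2\tau(F-7BD^4)+\tau F/2,$$

which is at most $-\tau F/2$ while $D\le h$ and $F\ge14Bh^4$. After $N$ steps from the node nearest to a minimizer we therefore have

$$F\le\max\{14Bh^4,\ 8Lh^2/N\}.$$

For fixed $n$, relative accuracy $\varepsilon$ is reached with $\mathcal O((d_0\varepsilon^{-1/4})^n)$ nodes and $\mathcal O(\varepsilon^{-1/2})$ steps from each. Sampling alone uses $\mathcal O((d_0\varepsilon^{-1/2})^n)$ points [13]. The total number of evaluations is thus of smaller order for $n\ge3$.

## 3 Exact minimization of random polynomials

Let now $f$ have a centered nondegenerate Gaussian law on $\mathbb P_{d_0}^n$. Denote by $\pi_r$ the probability that $f_r^{desc}>f_{min}$ for *at least one* positive formula of degree $r$. This event is a projection of a Borel set, hence measurable.

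**Theorem 3** *Let $K$ be regular, $\mu$ doubling, $\varepsilon>0$, and $r$ sufficiently large.*

*(a) If $d_0\ge1$, then $\pi_r\le C_\varepsilon r^{-4+\varepsilon}$. On the square with the Lebesgue or Chebyshev measure and $d_0\ge2$, we have $\pi_r\ge c_\varepsilon r^{-4-\varepsilon}$. This lower bound already holds for the product Gauss formula.*

*(b) If $K$ is defined by equalities only and $d_0\ge5$, then*

$$\pi_r\le C\,r^{-14}\log^2r.$$

*On every sphere $S^\nu$, $\nu\ge1$, with the surface measure and $d_0\ge5$, we have $\pi_r\ge c\,r^{-14}$.*

**Remark 3** The error is positively homogeneous in $f$. By (2), its expected value is therefore $\mathcal O(r^{-8+\varepsilon})$ in case (a), and $\mathcal O(r^{-18}\log^2r)$ in case (b).

The main step is to show that a global minimizer with a thin basin of attraction must be very flat. Let $F\ge0$ be smooth on $\Sigma$, with $F(p)=0$. Take normal coordinates $w=(w_1,w')$ at $p$ that diagonalize the Hessian, with eigenvalues $\lambda_1\le\dots\le\lambda_\nu$. Put $s=\sqrt{\lambda_2}$, or $s=1$ if $\nu=1$.

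If $s>0$, the equation $\partial F/\partial w'=0$ determines $w'$ as a function of $w_1$ near zero. We define the *reduced function*

$$G(w_1)=F(w_1,w'(w_1))=a_2w_1^2+a_3w_1^3+a_4w_1^4+a_5w_1^5+\mathcal O(w_1^6).$$

Give weight one to $w_1$ and weight two to $w'$. Up to terms of weight at least six,

$$F=\sum_{j=2}^5c_jw_1^j+w'\cdot(\beta w_1^2+\gamma w_1^3)+\tfrac12w'\cdot(\Lambda+w_1\Lambda_1)w',$$

where $\Lambda=\mathrm{diag}(\lambda_2,\dots,\lambda_\nu)$. Eliminating $w'$ gives

$$\begin{aligned}
a_2&=\lambda_1/2,\qquad a_3=c_3,\qquad a_4=c_4-\tfrac12\beta\cdot\Lambda^{-1}\beta,\\
a_5&=c_5-\gamma\cdot\Lambda^{-1}\beta+\tfrac12(\Lambda^{-1}\beta)\cdot\Lambda_1\Lambda^{-1}\beta.
\end{aligned}\tag{5}$$

**Lemma 3** *Suppose that $\|F\|_{C^8(\Sigma)}$ is at most a fixed constant, that $h$ is sufficiently small, and that no closed ball of radius $h$ is attracted to $p$. There are constants $C_0,C$ such that $s\ge C_0h$ implies*

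$$|a_j|\le C\,s^{-2}h^{6-j},\qquad 2\le j\le5.\tag{6}$$

*For every value of $s$, $\det\mathrm{Hess}\,F(p)\le Ch^4$.*

**Proof.** The determinant is at most $C\lambda_1s^2$. Its bound is immediate if $s<C_0h$, and follows from (6) otherwise.

Assume then $s\ge C_0h$, and put $\ell=4h/s$. We make $\ell$ small by choosing $C_0$ large; the constants below do not depend on $C_0$. By Lemma 2(ii), $\lambda_1/s^2\le C\ell^2$.

*Step 1: rescaling.* Put $P(z)=s^{-4}F(sz)$, $z=(\xi,\eta)\in\mathbb R\times\mathbb R^{\nu-1}$. Its Hessian at zero is $\mathrm{diag}(\lambda_1/s^2,A)$, with $I\le A\le Cs^{-2}I$. Its derivatives of orders $4$ to $8$ are bounded on a fixed ball. Introduce the norm

$$\|z\|^2=\xi^2+\eta\cdot A\eta\ \ge\ |z|^2.$$

Inequality (3) gives $|D^3P(0)[v,v,v]|\le C\|v\|\,|v|^2$. Polarize this for Euclidean unit vectors, and use the bound on $D^4P$. On the fixed ball we obtain

$$|D^3P[v_1,v_2,v_3]|\le C\big(\|v_1\||v_2||v_3|+|v_1|\|v_2\||v_3|+|v_1||v_2|\|v_3\|\big).\tag{7}$$

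Hence $P(\xi,A^{-1/2}\omega)$ is bounded in $C^8$, and its Hessian in $\omega$ at zero is the identity. The implicit function theorem gives a solution $\eta(\xi)$ of $\partial_\eta P=0$ on a fixed interval, with

$$\|\eta(\xi)\|\le C\xi^2,\qquad |\eta'(\xi)|\le C|\xi|.$$

On that interval $\Gamma(\xi)=P(\xi,\eta(\xi))=s^{-4}G(s\xi)$ is nonnegative and bounded in $C^7$. Moreover,

$$|\Gamma'(\xi)|\le C\ell|\xi|\qquad\text{for }|\xi|\le2\ell.\tag{8}$$

*Step 2: the flow.* Put $\zeta=\eta-\eta(\xi)$, and let $|\xi|\le2\ell$, $|\zeta|\le\ell$. Integrate $D^2P$ along the segment from $(\xi,\eta(\xi))$ to $(\xi,\eta)$, and compare it with $D^2P(0)$ by (7). This gives

$$\zeta\cdot\partial_\eta P\ge\|\zeta\|^2-C\ell\|\zeta\||\zeta|,\qquad
|\partial_\xi P-\Gamma'(\xi)|\le C\ell\|\zeta\|,\qquad
|\partial_\eta P|\le Cs^{-1}\|\zeta\|.\tag{9}$$

After a constant change of time, descent is $\dot z=-(I+E)\nabla P$. Here $|E|\le Cs^2\ell^2$, because the coordinates are normal. Setting $e=|\Gamma'(\xi)|+\|\zeta\|$, we get from (9)

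$$|\dot\xi+\Gamma'(\xi)|\le C\ell e,\qquad \frac{d}{dt}|\zeta|\le-\|\zeta\|+C\ell e.\tag{10}$$

At $\zeta=0$ the last derivative is a right derivative.

*Step 3: critical points on both sides.* Suppose that $\Gamma'$ has no zero in $(0,2\ell]$. Since $\Gamma\ge0=\Gamma(0)$, it is positive there. Consider

$$\Delta=\{|\zeta|<\xi,\ \ \xi+|\zeta|<2\ell\}.$$

By (10), $\xi+|\zeta|$ does not increase in $\Delta$. At a boundary point with $|\zeta|=\xi>0$, (8) and (10) show that $\xi-|\zeta|$ has positive derivative. The origin is an equilibrium and cannot be reached in finite time. Thus trajectories do not leave $\Delta$.

Their limit points are critical points of $P$. By (9), the only critical point in $\overline\Delta$ is the origin, so $\Delta$ is attracted to $p$. But $\Delta$ contains the Euclidean ball of center $(\ell,0)$ and radius $\ell/2$, which corresponds to a set containing a geodesic ball of radius $h$. This contradicts the assumption.

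The same argument applies for $\xi<0$. Hence $\Gamma'$ has zeros $\xi_\pm$ with $-2\ell\le\xi_-<0<\xi_+\le2\ell$.

*Step 4: flatness.* Write

$$\Gamma'(\xi)=\xi(\xi-\xi_-)(\xi-\xi_+)S(\xi).\tag{11}$$

The function $S$ is a third divided difference of $\Gamma'$, so it is bounded in $C^3$. Since $\Gamma''(0)\ge0$, we have $S(0)\le0$. Integrating (11) gives

$$0\le\Gamma(\pm8\ell)=I_\pm S(0)+J_\pm S'(0)+\mathcal O(\ell^6).$$

Here $I_\pm$ and $J_\pm$ are the integrals from $0$ to $\pm8\ell$ of $\xi(\xi-\xi_-)(\xi-\xi_+)$ and $\xi^2(\xi-\xi_-)(\xi-\xi_+)$, respectively. From $|\xi_-+\xi_+|\le2\ell$ and $|\xi_-\xi_+|\le4\ell^2$ we get $I_\pm\ge c\ell^4$ and $\pm J_\pm\ge c\ell^5$.

Choose the sign for which $J_\pm S'(0)\le0$. It follows that $S(0)=\mathcal O(\ell^2)$ and $S'(0)=\mathcal O(\ell)$. Now (11) gives $\Gamma^{(j)}(0)=\mathcal O(\ell^{6-j})$ for $2\le j\le5$, which is (6). $\square$

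**Proof of Theorem 3: upper bounds.** The event defining $\pi_r$ is a cone. It is therefore enough to bound its volume in a fixed ball $\mathcal B\subset\mathbb P_{d_0}^n$ centered at zero. By Lemma 1, for any $f$ in this part of the event, Lemma 3 applies to $F-f_{min}$ at every global minimizer, with $h=C/r$.

We use the Kac–Rice inequality, a consequence of the area formula; cf. [1]. Let $N\subset K$ be a submanifold, and let $V_x$ be the space of polynomials $f\in\mathbb P_{d_0}^n$ for which $x$ is a critical point of $f|_N$. For a Borel set $\mathcal S$ of pairs $(x,f)$,

$$\mathrm{vol}\{f\in\mathcal B:\ f\in V_x,\ (x,f)\in\mathcal S\text{ for some }x\in N\}
\le C\int_N\int_{V_x\cap\mathcal B}|\det\mathrm{Hess}(f|_N)(x)|\,1_{\mathcal S}\,df\,dx.\tag{12}$$

For a finite set $N$, the determinant is taken to be $1$.

*Part (a).* Suppose that a minimizer $x$ lies on the face $K_I$, where exactly the $g_j$ with $j\in I$ vanish. Let $\kappa_j\ge0$, $j\in I$, be its Lagrange multipliers, and put $H=\det\mathrm{Hess}(f|_{K_I})(x)\ge0$.

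At a lift $p$ of $x$, the reflections $z_j\mapsto-z_j$, $j\in I$, make the Hessian of $F$ block diagonal. Its entries along these $z_j$ are $2\kappa_j$. The remaining block is the Hessian of $f|_{K_I}$ in the metric

$$|dx|^2+\sum_{j\notin I}\frac{(dg_j)^2}{4g_j}.$$

By Hadamard's inequality, the determinant of this metric is at most $C/\prod_{j\notin I}g_j$. Lemma 3 therefore gives

$$H\prod_{j\in I}\kappa_j\prod_{j\notin I}g_j(x)\le Ch^4.$$

Since $H$ is bounded, for $0<\alpha<1$ the right side of (12) is at most

$$Ch^{4\alpha}\int_{K_I}\prod_{j\notin I}g_j(x)^{-\alpha}\int_{V_x\cap\mathcal B}\prod_{j\in I}|\kappa_j|^{-\alpha}\,df\,dx.$$

By regularity, the $\kappa_j$ are linearly independent functionals on $V_x$, uniformly in $x$. So the inner integral is bounded. The outer integral converges because, near each point of $\overline{K_I}$, the vanishing constraints are part of a coordinate system. Summing over $I$ and taking $\alpha$ close to $1$ proves the bound.

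*Part (b).* Here $\Sigma=K$. Since $d_0\ge5$, the map sending $f\in V_x$ to its Taylor coefficients of orders $2$ to $5$ in normal coordinates is onto, uniformly in $x$. We may thus estimate the inner integral in (12) by a Lebesgue integral over these coefficients, in a bounded range.

If $\nu=1$, (6) bounds this integral by $Ch^8h^3h^2h=Ch^{14}$.

Let $\nu\ge2$. Diagonalize the Hessian, and rotate the other coefficients accordingly. The Jacobian is $\prod_{i<j}(\lambda_j-\lambda_i)\le C\lambda_2$. Together with the determinant in (12), this gives a weight at most

$$C\lambda_1\lambda_2^2\,d\lambda_1\,d\lambda_2=2C\lambda_1s^5\,d\lambda_1\,ds.$$

By (3), the coefficients of the four cubic monomials in $w_1,w_2$ are $\mathcal O(s)$. Since $\lambda_1\le s^2$, the range $s<C_0h$ contributes at most

$$C\int_0^{C_0h}s^4\,s^5\,s^4\,ds\le Ch^{14}.$$

For $s\ge C_0h$ we use (5) and (6):

- Integration of $\lambda_1\,d\lambda_1$ gives at most $Ch^8s^{-4}$.
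- The coefficients $c_3$ and $c_4$ lie in intervals of lengths $Ch^3s^{-2}$ and $Ch^2s^{-2}$.
- Let $\beta_2,\gamma_2$ be the coefficients of $w_1^2w_2$ and $w_1^3w_2$. Then $\gamma_2$ enters $a_5$ with the factor $-\beta_2/s^2$, so it lies in an interval of length $C\min\{1,h/|\beta_2|\}$. Integration over $\gamma_2$ and $\beta_2$ gives at most $Ch\log(1/h)$.
- The coefficients of $w_1w_2^2$ and $w_2^3$ give a factor $Cs^2$.

This range therefore contributes at most

$$Ch^{14}\log(1/h)\int_{C_0h}^{C}\frac{ds}{s}\le Ch^{14}\log^2(1/h).\qquad\square$$

We complete the proof with two examples. In both, it suffices to estimate from below the volume of the event within a fixed bounded set of polynomials.

**Proof of Theorem 3: the square.** Put $X=1+x_1$, $Y=1+x_2$, and fix $0<\delta<1/4$. Up to an additive constant, consider

$$f=-aX-bY+R(X,Y),\qquad 1\le\frac a\tau\le1.01,\qquad 1\le\frac{8b}{\delta\tau}\le1.01.$$

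Here $R$ and its gradient vanish at the origin. Throughout the square, $R_{XX},R_{XY},R_{YY}$ are within one percent of $1,\delta,\delta^2/16$, respectively. These polynomials fill a set of volume at least $c_\delta\tau^2$.

Let $Y_0=3\tau/(2\delta)$. Integrating the second derivatives from the origin, we get

$$f_X\ge0.99X+0.3\,\delta Y>0,\qquad f_Y\le2\delta f_X\qquad\text{for }Y\ge Y_0,\tag{13}$$

and also $f_Y<0$ for $Y=Y_0$, $X\le\tau/100$.

With $T(X)=\frac12\log(X/(2-X))$, equations (1) become

$$\frac d{dt}T(X)=-f_X,\qquad \frac d{dt}T(Y)=-f_Y.$$

By (13), $W=T(Y)-2\delta T(X)$ does not decrease while $Y\ge Y_0$.

The Gauss nodes are at distance at least $c/r^2$ from the boundary, so they satisfy $W\ge-(1+2\delta)\log r-C$. Take

$$\tau=c_\delta\,r^{-2(1+2\delta)/(1-2\delta)}$$

with $c_\delta$ small. Then every node has $Y>Y_0$ and $W\ge T(Y_0)-2\delta T(\tau/100)$. At a first arrival at $Y=Y_0$ we would have $X\le\tau/100$, hence $\dot Y>0$, which is impossible.

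All trajectories from the nodes thus remain in $Y>Y_0$. There, by (13),

$$f(X,Y)\ge f(0,Y)\ge-bY+\frac{0.99\,\delta^2}{32}Y^2\ge-0.13\,\tau^2,$$

whereas $f(\tau,0)\le-0.49\,\tau^2$. The minimum is missed with probability at least $c_\delta\tau^2$, and $\delta$ can be arbitrarily small. $\square$

**Proof of Theorem 3: spheres.** Use coordinates $(x_0,\dots,x_\nu)$, and let

$$f_0=(1-x_0)^3+x_2^2+\dots+x_\nu^2.$$

On each meridian $f_0=(1-x_0)^3+\omega(1-x_0^2)$, with constant $\omega\in[0,1]$. Its derivative in $x_0$ is negative on $[-1,1)$. Hence the only critical points are the minimum at $x_0=1$ and a nondegenerate maximum at $x_0=-1$.

*A family of volume $ch^{14}$.* Near the minimum use the coordinates $x_1,\dots,x_\nu$. For $f$ close to $f_0$, let $G_f(x_1)$ be the local minimum of $f$ in the other coordinates. It is smooth in $(x_1,f)$, and $G_{f_0}=x_1^6/8+\mathcal O(x_1^8)$. On a fixed interval $G_f^{(6)}>0$, and $G_f^{(5)}$ has a unique zero $\xi_f$.

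Let $b_j(f)$, $1\le j\le4$, be the $j$-th Taylor coefficient of $G_f$ at $\xi_f$, divided by the sixth. Adding $\sum_{j=1}^4t_jx_1^j$ to $f_0$ gives $b_j=8t_j$. So $(b_1,\dots,b_4)$ is a submersion near $f_0$.

Require that the numbers $b_j(f)/h^{6-j}$ be within a small fixed distance of the corresponding coefficients of

$$u^6-2u^4+\tfrac54u^2.\tag{14}$$

For small $h$, this defines a set of volume at least $ch^{5+4+3+2}=ch^{14}$ in a small fixed neighborhood of $f_0$.

The polynomial (14) has five simple critical points in $(-1,1)$, and the middle one is its unique global minimizer. The same then holds for $G_f(\xi_f+hu)$, and Rolle's theorem excludes further critical points on the fixed interval. Thus $f$ has finitely many critical points on the sphere and a unique global minimizer $p$. On either side of $p$, in the coordinate $x_1$, there are critical points $p_\pm$ at distance $\mathcal O(h)$.

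*The basin of $p$ is thin.* We use the reduction theorem [15, Section 5.1]. Near an equilibrium with one zero eigenvalue and all others negative, a smooth family of vector fields takes the form

$$\dot\psi=a(\psi,f),\qquad \dot y=A(\psi,y,f)\,y,$$

where $\psi$ is scalar, $a$ is $C^1$, and $A$ is close to a stable matrix. The local coordinates $(\psi,y)$ are $C^1$ jointly in the point and the parameter $f$.

All nearby equilibria lie on the curve $y=0$, which is a graph over $x_1$. Hence $\psi(p)$ lies strictly between $\psi(p_-)$ and $\psi(p_+)$. The neighborhood $U=\{f_0<\delta\}$, with $\delta$ small, is forward invariant for $f$ close to $f_0$. In $U$, the basin of $p$ is therefore contained in $|\psi-\psi(p)|\le Ch$. Consequently, a ball contained in the basin and centered in $U'=\{f_0<\delta/2\}$ has radius at most $Ch$.

Now take any small ball, of radius $t$, contained in the basin, and follow its center. In a fixed neighborhood of the maximum the Hessian is negative definite, so the backward flow contracts distances. While the center remains in a slightly smaller neighborhood, the image of the ball still contains the ball of radius $t$ around it. After leaving that neighborhood, the center reaches $U'$ in bounded time, and the image then contains a ball of radius $ct$ around it. Thus $t\le Ch$.

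The complement of the basin therefore contains a finite set of covering radius at most $Ch$. By [12], every finite subset of the sphere with covering radius at most $c/r$ carries a quadrature formula of degree $r$ with nonnegative weights. Take $h=c'/r$ with $c'$ small, and discard the zero weights. No node of this positive formula is attracted to $p$, so $\pi_r\ge cr^{-14}$. $\square$

**Remark 4** In the last example the formula depends on $f$, as the definition of $\pi_r$ allows. A particular formula fixed in advance may fail less often. We have not determined the power of the logarithm in (b), nor the optimal exponent for sets with a smooth nonempty boundary.

**Conclusions.** On regular compact sets with a doubling measure, descent from the nodes of any positive quadrature formula has worst-case error $\mathcal O(r^{-4})$, and no better exponent holds in this generality. For random polynomials of fixed degree it finds the exact minimum, except with a probability governed by the exponent $4$, or by the exponent $14$ when there are no inequality constraints and the degree is at least five. The constants depend on the dimension. Sets that are not regular, such as the nonconvex polygon considered in [10], are not covered.
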